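\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\qed}{\hfill$\Box$\par}
\newcommand{\eps}{\epsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Risk}{\mathcal{R}_n}
\numberwithin{equation}{section}

\begin{document}
\title{Estimating the Null When Both Means and Variances Are Elevated: An Angle Law for the Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jin, Peng and Wang \cite{JPW} considered two constraints that identify the null in a Gaussian mixture: the non-null effects have elevated variances, or they have elevated means. Each constraint is handled by a Fourier transform along its own ray in the complex plane. We ask what is gained when both hold. The whole sector between the two rays then becomes available, and analytic continuation in this sector reaches frequencies at which the empirical transform is dominated by noise. With a constant proportion of non-null effects, the minimax rates for the null mean and variance improve from $(\log n)^{-1/2}$ and $(\log n)^{-1}$ to $(\log n)^{-3/4}$ and $(\log n)^{-3/2}$. This is one case of a general law. For every one-sided convex cone of non-null means and variances, the two exponents are $\kappa$ and $2\kappa$, where $\kappa=1/2+\theta/\pi$ and $\theta$ is the angle of the available sector. The bounds match up to constants at every sparsity level. The same exponent determines the smallest gap in means at which the proportion of non-null effects can be estimated. The estimators are explicit, and the lower bounds come from a Markov inequality for heat polynomials at the vertex of a cone.
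\end{abstract}

\begin{quote}\small
{\bf Keywords}: analytic continuation, empirical null, generalized Fourier transformation, heat polynomials, minimax rate, proportion of non-null effects.

{\bf AMS subject classifications}: Primary 62G05, 62C20; secondary 62J15, 41A17.
\end{quote}

\section{Introduction}
In large-scale multiple testing, the null distribution of the test statistics often has to be learned from the statistics themselves \cite{Efron04}. A standard model takes $X_1,\ldots,X_n$ to be iid with density
\begin{equation}\label{model}
f(x)=(1-\eps)\frac1{\sigma_0}\phi\Bigl(\frac{x-u_0}{\sigma_0}\Bigr)+\eps\int\frac1\sigma\phi\Bigl(\frac{x-u}{\sigma}\Bigr)\,dH(u,\sigma),
\end{equation}
where $\phi$ is the $N(0,1)$ density. The null parameters $(u_0,\sigma_0^2)$, the proportion $\eps<1/2$ and the mixing distribution $H$ are unknown. We describe a non-null component by its offset from the null,
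\[
(\mu,v)=(u-u_0,\ \sigma^2-\sigma_0^2).
\]

\subsection{Constrained Gaussian mixture models}
The null is not identifiable unless the offsets are constrained. Jin, Peng and Wang \cite{JPW} distinguish the model with elevated variances (GEV, $v\ge0$) from the model with elevated means (GEM, $\mu>0$), and treat the two as alternatives.

Often both constraints are plausible, since a real effect may raise a statistic and also add variability to it. The opposite combination occurs too: the $z$-score of a noncentral $t$-statistic is nearly normal, with a larger mean and a smaller variance than under the null \cite{Efron10}. Once one constraint has identified the null, does a second make it easier to estimate? We answer this for the following family of constraints.

\begin{definition}
A one-sided cone is a closed convex cone $K$ in the $(\mu,v)$-plane that contains $(1,0)$ but not $(-1,0)$. The mixture (\ref{model}) is constrained by $K$ if $P_H((\mu,v)\in K)=1$.
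\end{definition}

Up to its boundary, the intersection of GEV and GEM is the quadrant $\{\mu\ge0,\ v\ge0\}$.

\subsection{Fourier approaches along a single ray}
For complex $z$, let $\varphi_n(z)=n^{-1}\sum_je^{zX_j}$ and $\varphi(z)=E\varphi_n(z)$. Then $\varphi=e^{P_0}(1+r)$, where
\begin{equation}\label{factor}
P_0(z)=\log(1-\eps)+u_0z+\sigma_0^2z^2/2,\qquad r(z)=\frac{\eps}{1-\eps}\int e^{\mu z+vz^2/2}\,dH .
\end{equation}
The aim is to recover the quadratic $P_0$ from large values of $z$ at which $r$ is under control.

In GEV this is possible on the imaginary axis. The approach is due to Jin and Cai \cite{JC}, and Cai and Jin \cite{CJ} found the optimal rates under smoothness conditions. Kotekal and Gao \cite{KG} removed these conditions for location mixtures, to which GEV reduces. For fixed $\eps$, their minimax rates are $(\log n)^{-1/2}$ for $u_0$ and $(\log n)^{-1}$ for $\sigma_0^2$. Confidence intervals are studied in \cite{WCG}.

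In GEM, Jin, Peng and Wang use the ray through $-(1+i)/\sqrt2$, on which $\re z^2=0$. They prove consistency under an additional sparsity, gap or smoothness condition. When the means are elevated and all variances are equal and known, Carpentier, Delattre, Roquain and Verzelen \cite{CDRV} combine the negative real axis with Chebyshev polynomials and obtain the minimax rate $(\log n)^{-3/2}$ for $u_0$. For the quadrant, these results leave the exponent anywhere between $1/2$ and $3/2$.

\subsection{A generalized Fourier approach in a sector}
Call a unit complex number $\omega$ {\it admissible} for $K$ if
\[
\re\omega\le0\qquad\mbox{and}\qquad v\re\omega^2\le0\quad\mbox{for all }(\mu,v)\in K .
\]
Let $\Theta$ be the set of admissible directions and $\theta$ the length of its longest arc. Put
\[
\alpha=\theta/\pi,\qquad \kappa=1/2+\alpha .
\]
There are four types of one-sided cone.
\begin{center}
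\begin{tabular}{clccc}\hline
Type & Values of $v$ on $K$ & $\Theta$ & $\theta$ & $\kappa$\\\hline
I & both signs & $|\arg\omega|=3\pi/4$ & $0$ & $1/2$\\
II & $v\ge0$, not always $0$ & $\pi/2\le|\arg\omega|\le3\pi/4$ & $\pi/4$ & $3/4$\\
III & $v\le0$, not always $0$ & $3\pi/4\le|\arg\omega|\le\pi$ & $\pi/2$ & $1$\\
IV & $v=0$ & $\pi/2\le|\arg\omega|\le\pi$ & $\pi$ & $3/2$\\\hline
\end{tabular}
\end{center}
Our main result, Theorem \ref{thm:main}, shows that for fixed $\eps$ the minimax rates are $(\log n)^{-\kappa}$ for $u_0$ and $(\log n)^{-2\kappa}$ for $\sigma_0^2$. The half-plane and the ray are the extreme members of the family, and for the ray we recover the exponent of \cite{CDRV}. Our contribution concerns the cones in between. To our knowledge the exponents $3/4$ and $1$, and the law that produces them, are new.

The angle enters for the following reason. The data determine $\varphi(z)$ to a polynomially small error only for $|z|\le R\asymp\sqrt{\log n}$. In an admissible sector, however, $\log\varphi$ is a quadratic plus a bounded analytic function. Seen from a point of modulus $t$ on the central ray, the observed part of the sector has harmonic measure of order $(R/t)^{\pi/\theta}$. Some accuracy therefore survives as long as $(R/t)^{\pi/\theta}\log n$ is large, that is, up to $t\asymp(\log n)^\kappa$.

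Our estimator carries out this continuation with the kernel of Borel--Mittag-Leffler summation \cite{Hardy}, in the manner of Carleman \cite{Carleman}. It then fits a quadratic to the logarithm of the transform, as is done for L\'evy processes in \cite{BR}. The lower bound uses the duality between moment matching and polynomial inequalities \cite{LNS,CL,CDRV}; see \cite{PW} for other uses of complex analysis in minimax problems. The inequality we need is an analogue, for heat polynomials, of Szeg\H{o}'s Markov inequality at a corner \cite{Szego}. Heat polynomials also appear in the work of Nguyen and Nguyen \cite{NN} on identifiability of the whole mixing distribution.

\subsection{Estimating the proportion of non-null effects}
Suppose that the non-null means exceed $u_0$ by at least $\delta_n$. The gap condition under which \cite{JPW} estimates $\eps$ requires $\delta_n$ to be at least of order $\log\log n/\sqrt{\log n}$. We show that, for proportions of constant order, the exact condition is $\delta_n(\log n)^\kappa\to\infty$, whether or not the null is known.

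Section \ref{sec:main} treats the null parameters and Section \ref{sec:prop} the proportion. Section \ref{sec:ex} gives examples, and shows that the result for the quadrant needs no upper bound on the non-null variances. All proofs are in Section \ref{sec:proofs}.

\section{Main results}\label{sec:main}
\subsection{Asymptotic framework}
Fix a one-sided cone $K$, $\eps_0\in(0,1/2)$ and $A\ge2$. Positive constants $c,C,C_1,\ldots$, and those implicit in $\asymp$, depend only on $(K,\eps_0,A)$. For $0<\eps_n\le\eps_0$, let $\Lambda_n(K)$ be the class of mixtures (\ref{model}) constrained by $K$ with
\[
0\le\eps\le\eps_n,\qquad |u_0|\le A,\qquad 0<\sigma_0^2\le A,\qquad P_H(\sigma^2\le A)=1 .
\]
Write $\Risk(u_0)=\inf_{\hat u}\sup_{\Lambda_n(K)}\{E(\hat u-u_0)^2\}^{1/2}$, define $\Risk(\sigma_0^2)$ likewise, and put
\[
L_n=\log(e+n\eps_n^2).
\]

From now on $\omega$ is the midpoint of a longest arc of $\Theta$. We take $\omega=-(1+i)/\sqrt2$ for type I, $\omega=e^{5\pi i/8}$ for type II, and $\omega=-1$ for types III and IV. Let $S$ be the closed sector with vertex $0$, central direction $\omega$ and angle $\theta$. A bounded displacement of $S$ accounts for the slopes of the edges of $K$.

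\begin{lemma}\label{lem:Z}
There is a function $Z$, analytic in a neighborhood of $S$, such that for all $\zeta\in S$ and $(\mu,v)\in K$,
\[
|Z(\zeta)-\zeta|\le C,\qquad \re Z(\zeta)\le\re\zeta-1,\qquad \re\{\mu Z(\zeta)+vZ(\zeta)^2/2\}\le0 .
\]
If $K\subset\{\mu\ge0\}$, one may take $Z(\zeta)=\zeta+3\omega$.
\end{lemma}

Thus $|r\circ Z|\le\eps/(1-\eps)<1$ on $S$. With $\Log$ the principal branch,
\[
\psi=P_0\circ Z+\Log(1+r\circ Z)
\]
is an analytic logarithm of $\varphi\circ Z$.

Given integers $1\le m\le N$ and a function $F$ on $S$, define
\begin{equation}\label{M}
\M F(t)=\frac{m!}{2\pi i}\int_{N-i\infty}^{N+i\infty}e^s s^{-m-1}F\bigl(\omega t(m/s)^\alpha\bigr)\,ds,\qquad t>0 .
\end{equation}
This uses $F$ only at points of $S$ of modulus at most $t(m/N)^\alpha$. For analytic $F$, it nevertheless equals a weighted average of $F$ at the scale $t$.

\begin{lemma}\label{lem:M}
(a) There is a kernel $k_m$ with $\int|k_m|\le C$ and $\int_{|y|>1}|k_m|\le Ce^{-m/4}$ such that, for $F$ analytic in a neighborhood of $S$,
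\[
\M F(t)=\int_{-\infty}^\infty k_m(y)F\bigl(\omega t(1+iy)^{-\alpha}\bigr)\,dy .
\]
(b) There is a constant $t_1\ge1$ such that, for $t\ge t_1$ and every complex quadratic $P(z)=p_0+p_1z+p_2z^2$,
\[
|p_0|+t|p_1|+t^2|p_2|\le C\max_{j=1,2,3}|\M(P\circ Z)(jt)| .
\]
\end{lemma}

We can now define the estimators. Set
\[
t=t_1N^\kappa m^{-\alpha},\qquad S_N=S\cap\{|\zeta|\le3t_1\sqrt N\}.
\]
If $\varphi_n\circ Z$ vanishes somewhere on $S_N$, set all estimates to $0$. Otherwise let $\psi_n$ be a continuous logarithm of $\varphi_n\circ Z$ on the convex set $S_N$. Let $\hat P(z)=\hat p_0+\hat p_1z+\hat p_2z^2$ solve the three linear equations
\begin{equation}\label{fit}
\M(\hat P\circ Z)(jt)=\M\psi_n(jt),\qquad j=1,2,3 .
\end{equation}
By Lemma \ref{lem:M}(b) there is exactly one solution. Put
\begin{equation}\label{est}
\hat u_0=\re\hat p_1,\qquad \hat\sigma_0^2=2\re\hat p_2,\qquad \hat\eps=1-e^{\re\hat p_0},
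\end{equation}
truncated to $[-A,A]$, $[0,A]$ and $[0,1]$ respectively. The choice of branch for $\psi_n$ affects only the imaginary part of $\hat p_0$.

Let $P_*$ solve (\ref{fit}) with $\psi$ in place of $\psi_n$. The error splits into the stochastic term $\hat P-P_*$ and the bias $P_*-P_0$. We measure both by
\[
\|P\|_t=|\re p_0|+t|p_1|+t^2|p_2| .
\]

\subsection{The stochastic term}
The noise is governed by the frequencies actually used, which are of order $\sqrt N$.

\begin{lemma}\label{lem:stoch}
For every mixture in $\Lambda_n(K)$ there is an event $\Omega_n$, on which $\hat P$ is defined, such that
\[
P(\Omega_n^c)+E\bigl[\|\hat P-P_*\|_t^2\,1_{\Omega_n}\bigr]\le e^{2C_1N}/n .
\]
\end{lemma}

In the estimators we take $N=\lceil L_n/(4C_1)\rceil$. Since $e^{L_n}=e+n\eps_n^2$, this gives
\begin{equation}\label{noise}
e^{C_1N}/\sqrt n\le Ce^{-L_n/4}(\eps_n+n^{-1/2}).
\end{equation}

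\subsection{The bias term}
The bias is governed by the larger frequency $t$.

\begin{lemma}\label{lem:bias}
For every mixture in $\Lambda_n(K)$, $\|P_*-P_0\|_t\le C\eps$. If also $P_H((\mu-\delta,v)\in K)=1$ for some $\delta>0$, then
\[
\|P_*-P_0\|_t\le C\eps\,(e^{-c\delta t}+e^{-m/4}).
\]
\end{lemma}

With $m=1$, the biases for $u_0$ and $\sigma_0^2$ are therefore $O(\eps N^{-\kappa})$ and $O(\eps N^{-2\kappa})$.

\subsection{The lower bound}
Define polynomials $h_k$ by $e^{\mu z+vz^2/2}=\sum_{k\ge0}h_k(\mu,v)z^k/k!$. A {\it heat polynomial of degree at most $N$} is a function
\[
g(\mu,v)=\sum_{k=0}^Nb_kh_k(\mu,v)/k!,\qquad b_k\in\mathbb R .
\]
These are the polynomial solutions of $\partial_vg=\frac12\partial_\mu^2g$ of degree at most $N$ in $\mu$. They form a translation-invariant space, and $b_k=\partial_\mu^kg(0,0)$. Let
\[
D_N=\{|\mu|\le\sqrt N/25,\ |v|\le1/25\},\qquad B=K\cap\tfrac12D_N .
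\]
The following inequality is the main step.

\begin{lemma}\label{lem:markov}
If $g$ is a heat polynomial of degree at most $N$ and $|g|\le1$ on $B$, then
\[
|b_k|\le(C_2N^\kappa k^{-\alpha})^k,\qquad 1\le k\le N .
\]
\end{lemma}

By duality, it yields two mixtures that have different nulls and the same first $N$ moments. Together with Lemmas \ref{lem:stoch} and \ref{lem:bias}, this gives the main theorem.

\begin{thm}\label{thm:main}
For every one-sided cone $K$, all $n\ge1$ and all $0<\eps_n\le\eps_0$,
\[
\Risk(u_0)\asymp\frac{\eps_n}{L_n^{\kappa}}+\frac1{\sqrt n},\qquad
\Risk(\sigma_0^2)\asymp\frac{\eps_n}{L_n^{2\kappa}}+\frac1{\sqrt n},\qquad \kappa=\frac12+\frac\theta\pi .
\]
The estimators (\ref{est}) with $m=1$ attain both rates.
\end{thm}

The theorem is unchanged under the strict inequality $u>u_0$ of \cite{JPW}, for cones in $\{\mu\ge0\}$. Indeed, for fixed $n$, moving $H$ slightly to the right changes the law of the sample arbitrarily little. Also, $\eps_n$ need not be known precisely. For fixed $\gamma>0$, Lemmas \ref{lem:stoch} and \ref{lem:bias} show that $N=\lceil\gamma\log n/(2C_1)\rceil$ attains the rates for all $\eps_n\ge n^{\gamma-1/2}$ at once, with constants depending on $\gamma$.

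\section{Estimating the proportion of non-null effects}\label{sec:prop}
Suppose $n\eps_n^2\ge1$ and $0<\delta_n\le\sqrt{L_n}$. Let $\Lambda_n(K,\delta_n)$ consist of the mixtures in $\Lambda_n(K)$ with
\[
\eps_n/2\le\eps\le\eps_n,\qquad P_H\bigl((\mu-\delta_n,v)\in K\bigr)=1 .
\]
For the quadrant, the second condition reads $u\ge u_0+\delta_n$ and $\sigma\ge\sigma_0$. The difficulty of the problem is measured by
\[
\Delta_n=(\delta_nL_n^\kappa)^{1/(1+\alpha)}\le L_n .
\]

\subsection{Known null parameters}
The lower bound holds even when the null is given.

\begin{thm}\label{thm:eps1}
For every estimator $\tilde\eps$ there is a mixture in $\Lambda_n(K,\delta_n)$, with null $N(0,1)$, for which
\[
\{E(\tilde\eps/\eps-1)^2\}^{1/2}\ge ce^{-C\Delta_n}.
\]
\end{thm}

\subsection{Unknown null parameters}
The constant term of $\hat P$ achieves an exponent of the same order.

\begin{thm}\label{thm:eps2}
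With $m=\min(N,\lceil\Delta_n\rceil)$, the estimator (\ref{est}) satisfies
\[
\sup_{\Lambda_n(K,\delta_n)}\{E(\hat\eps/\eps-1)^2\}^{1/2}\le Ce^{-c\Delta_n}.
\]
\end{thm}

Hence $\eps$ can be estimated with uniformly vanishing relative error if and only if $\delta_nL_n^\kappa\to\infty$. For the quadrant, with a fixed gap and a fixed proportion, the logarithm of the minimax error is of order $-(\log n)^{3/5}$. For GEM alone it is of order $-(\log n)^{1/2}$.

\section{Examples}\label{sec:ex}
{\it Example 1. Thin cones.} Fix any $\lambda>0$, however small. The cone $\{|v|\le\lambda\mu\}$ has exponent $1/2$, so the gain found in \cite{CDRV} is lost entirely under slight heteroscedasticity of unknown sign. If the sign is known, part of it is kept: $\{0\le v\le\lambda\mu\}$ has exponent $3/4$, and $\{-\lambda\mu\le v\le0\}$ has exponent $1$. In the other direction, removing the thin wedge $\{0\le v<-\lambda\mu\}$ from GEV raises its exponent from $1/2$ to $3/4$.

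\medskip
{\it Example 2. The full intersection of GEV and GEM.} The bound on the non-null variances, which we took over from \cite{JPW}, can be dropped here.

\begin{cor}\label{cor:unbounded}
For $K=\{\mu\ge0,\ v\ge0\}$, the minimax rates remain $\eps_nL_n^{-3/4}+n^{-1/2}$ for $u_0$ and $\eps_nL_n^{-3/2}+n^{-1/2}$ for $\sigma_0^2$ when the condition $P_H(\sigma^2\le A)=1$ is removed.
\end{cor}

{\it Example 3. Small $p$-values.} Multiple testing uses $p$-values as small as about $1/n$. The value $\kappa=1/2$ is exactly the borderline for estimating them. Let $p(x)=\bar\Phi((x-u_0)/\sigma_0)$, where $\bar\Phi$ is the normal survival function.

\begin{cor}\label{cor:p}
Let $\eps_n=\eps_0$, and restrict $\Lambda_n(K)$ to $\sigma_0^2\ge1/A$. There is an estimator $\hat p$ with
\[
\sup_{|x-u_0|\le\sigma_0\sqrt{2\log n}}|\hat p(x)/p(x)-1|\to0
\]
in probability, uniformly over the class, if and only if $\theta>0$.
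\end{cor}

Thus elevated means alone do not suffice to calibrate such $p$-values, but they do once the direction of the change in variance is known.

\section{Proofs}\label{sec:proofs}
\subsection{Proof of Lemma \ref{lem:Z}}
Separating $(-1,0)$ from $K$ gives a real $a$ with $K\subset\{\mu\ge av\}$. For $\zeta\in S$, put
\[
w=\zeta+3(2|a|+1)\omega,\qquad Z(\zeta)=-a+w\sqrt{1+a^2/w^2},
\]
with the principal root. Since $S$ is a convex cone, $w\in S$. Since $\re\omega\le-1/3$, we have $\re w\le\re\zeta-2|a|-1$. In particular $|w|>|a|$, so $Z$ is analytic, and $|Z-w|\le|a|+a^2/|w|\le2|a|$. This proves the first two claims. Finally, $Z^2+2aZ=w^2$, so
\[
\mu Z+vZ^2/2=(\mu-av)Z+vw^2/2 .
\]
Both terms on the right have nonpositive real part. \qed

\subsection{Proof of Lemma \ref{lem:M}}
(a) In the strip $m\le\re s\le N$, the integrand of (\ref{M}) is analytic and is $O(|s|^{-2})$. We may therefore move the contour to $s=m(1+iy)$. This gives the formula with
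\[
k_m(y)=\frac{m!\,e^m}{2\pi m^m}\,e^{imy}(1+iy)^{-m-1}.
\]
By Stirling's formula, $|k_m(y)|\le C\sqrt m\,(1+y^2)^{-(m+1)/2}$. The inequality $(1+y^2)^{(m+1)/2}\ge1+my^2/2$ gives $\int|k_m|\le C$. The integral over $|y|>1$ is at most $C\sqrt m\,2^{-m/2}\le Ce^{-m/4}$.

(b) By Laplace's integral for $1/\Gamma$, the function $F(\zeta)=\zeta^k$ has
\[
\M F(t)=c_k(\omega t)^k,\qquad c_k=\frac{m!\,m^{k\alpha}}{\Gamma(m+1+k\alpha)} .
\]
For $0\le x\le2$, log-convexity gives $\Gamma(m+1+x)\le m!\{(m+1)(m+2)\}^{x/2}\le6\,m!\,m^x$. Hence $c_k\ge1/6$ for $k=0,1,2$.

Let $J=|p_0|+t|p_1|+t^2|p_2|$ and $t\ge1$. By Lemma \ref{lem:Z}, $|P(Z(\zeta))-P(\zeta)|\le CJ/t$ for $\zeta\in S$ with $|\zeta|\le3t$. By (a),
\[
\Bigl|\M(P\circ Z)(jt)-\sum_{k=0}^2c_kp_k(\omega t)^kj^k\Bigr|\le CJ/t,\qquad j=1,2,3 .
\]
Inverting the Vandermonde matrix $(j^k)$ gives $J\le C\max_j|\M(P\circ Z)(jt)|+CJ/t$. The last term is absorbed when $t\ge t_1$ and $t_1$ is large enough. \qed

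\subsection{Proof of Lemma \ref{lem:stoch}}
Every component of the mixture has mean at least $-A-|a|A$ and variance at most $A$. Hence $\varphi$ is analytic on $\re z<0$, and there
\begin{equation}\label{var}
E|\varphi_n(z)-\varphi(z)|^2\le n^{-1}Ee^{2X_1\re z}\le n^{-1}e^{C(1+|z|^2)} .
\end{equation}
Points $z\in Z(S_N)$ satisfy $\re z\le-1$ and $|z|\le C\sqrt N$. The sub-mean value inequality on unit discs gives
\[
\sup_{Z(S_N)}|\varphi_n-\varphi|^2\le\frac1\pi\iint_{\re z<0,\ |z|<C\sqrt N+1}|\varphi_n-\varphi|^2 .
\]
On $Z(S_N)$ we also have $|\varphi|\ge(1-2\eps_0)e^{-CN}$, by (\ref{factor}) and Lemma \ref{lem:Z}. So $\rho=\sup_{Z(S_N)}|\varphi_n/\varphi-1|$ satisfies $E\rho^2\le e^{CN}/n$.

Let $\Omega_n=\{\rho\le1/2\}$, so that $P(\Omega_n^c)\le4E\rho^2$. On $\Omega_n$, we have $\psi_n=\psi+F+2\pi il$ for some integer $l$, where $F=\Log(\varphi_n/\varphi)\circ Z$ and $|F|\le2\rho$ on $S_N$. The integral $\M F(jt)$ uses only points of $S_N$. Since $m!\le N^m$,
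\[
|\M F(jt)|\le2\rho\,\frac{m!\,e^N}{2\pi N^m}\int\frac{dy}{(1+y^2)^{(m+1)/2}}\le e^N\rho .
\]
Lemma \ref{lem:M}(b), applied to $\hat P-P_*-2\pi il$, gives $\|\hat P-P_*\|_t\le Ce^N\rho$ on $\Omega_n$. The lemma follows. \qed

\subsection{Proof of Lemma \ref{lem:bias}}
Let $F=\Log(1+r\circ Z)$. By Lemma \ref{lem:M}(b), $\|P_*-P_0\|_t\le C\max_j|\M F(jt)|$. On $S$ we have $|F|\le C|r\circ Z|\le C\eps$, so the first claim follows from Lemma \ref{lem:M}(a).

With a gap, Lemma \ref{lem:Z} gives $|F(\zeta)|\le C\eps e^{\delta\re\zeta}$. For $|y|\le1$, the point $\zeta=\omega jt(1+iy)^{-\alpha}$ has modulus at least $t/\sqrt2$. Its direction is within $\theta/4$ of $\omega$, and so at least $\pi/16$ away from the imaginary axis. Thus $\re\zeta\le-ct$. Splitting the integral in Lemma \ref{lem:M}(a) at $|y|=1$ proves the second claim. \qed

\subsection{Proof of Lemma \ref{lem:markov}}
We use two classical facts about a real polynomial $q$ of degree at most $N$ with $|q|\le1$ on $[-1,1]$; see \cite{Rivlin}. V.~A.~Markov's coefficient inequality gives $|q^{(k)}(0)|\le N^k$ for all $k$. A.~A.~Markov's inequality, needed in the next subsection, gives $|q'|\le N^2$ on $[-1,1]$.

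Put $Q(z)=\sum_{k\le N}b_kz^{-k-1}$. We first bound $Q$ in the inadmissible directions, and then pass to the admissible ones by the maximum principle.

\medskip
{\it Step 1. A bound in one variable.} Let $q$ be a real polynomial of degree at most $N$ with $|q|\le1$ on $[0,2d]$. Put $\hat q(w)=\sum_kq^{(k)}(0)w^{-k-1}$. We have $|q^{(k)}(d)|\le(N/d)^k$, and Taylor expansion at $d$ gives
\begin{equation}\label{crude}
|q^{(k)}(0)|\le e^N(N/d)^k .
\end{equation}
For $\re w>0$, $\hat q$ is the Laplace transform of $q$, so
\[
\hat q(w)=\int_0^de^{-ws}q(s)\,ds+e^{-wd}\sum_kq^{(k)}(d)w^{-k-1}.
\]
Therefore
\begin{equation}\label{laplace}
|\hat q(w)|\le3/\re w\qquad\mbox{if }\re w>0\mbox{ and }|w|\ge2N/d .
\end{equation}

{\it Step 2. Restriction to rays of $K$.} Take $q(s)=g(s,0)$ and $d=\sqrt N/100$. Then $\hat q=Q$, so
\begin{equation}\label{horiz}
|b_k|\le e^N(100\sqrt N)^k,\qquad |Q(z)|\le3/\re z\quad\mbox{if }\re z>0,\ |z|\ge200\sqrt N .
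\end{equation}
For each sign $\nu=\pm1$ that $v$ takes on $K$, fix a point $(b,\nu)\in K$. Let $b_*$ be the largest $|b|$ chosen, with $b_*=0$ for type IV. Step 1 applies to $q(s)=g(bs,\nu s)$ with $d=1/\{100(1+b_*)\}$. Put
\[
\eta(z)=bz+\nu z^2/2,\qquad z^*=-z-2\nu b .
\]
We claim that, for this $q$ and $\eta(z)\ne0$,
\begin{equation}\label{reflect}
Q(z)=Q(z^*)+\eta'(z)\,\hat q(\eta(z)).
\end{equation}
(The same reflection is used in Fokas's method for the heat equation \cite{Fokas}.) Let $\ell$ be the functional on power series in $y$ given by $\ell(\sum a_ky^k)=\sum_{k\le N}a_kb_k$. Then $Q(z)=\ell(1/(z-y))$. Also $q(s)=\ell(e^{s\eta(y)})$, so $\hat q(w)=\ell(1/(w-\eta(y)))$. Since $\eta(z)-\eta(y)=\frac\nu2(z-y)(y-z^*)$,
\[
\frac1{z-y}=\frac1{z^*-y}+\frac{\eta'(z)}{\eta(z)-\eta(y)} .
\]
Applying $\ell$ proves (\ref{reflect}).

\medskip
{\it Step 3. The inadmissible directions.} Let $\Theta'=\Theta\cup\{i,-i\}$, and let $\beta(z)$ be the angular distance from $z/|z|$ to $\Theta'$. The components of $\Theta'$ have length at most $\theta$. The complementary arcs have lengths between $\pi/4$ and $\pi$. Put
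\[
R=400(1+b_*)\sqrt N,\qquad \beta_0=1/(10\sqrt N).
\]
We show that
\begin{equation}\label{good}
|zQ(z)|\le30/\beta(z)\qquad\mbox{if }|z|\ge R\mbox{ and }\beta(z)\ge\beta_0 .
\end{equation}
Write $\beta=\beta(z)$. Then $|z|\beta\ge40(1+b_*)$, and $|\re z|\ge2|z|\beta/\pi$ because $\pm i\in\Theta'$. If $\re z>0$, the claim follows from (\ref{horiz}).

If $\re z<0$, inadmissibility means that $\nu\re z^2>0$ for one of the chosen points $(b,\nu)$. Since $e^{\pm3\pi i/4}\in\Theta'$, we have $\beta\le\pi/4$ and $\nu\re z^2\ge|z|^2\sin2\beta\ge|z|^2\beta$. It follows that
\[
\re\eta(z)\ge\frac{|z|^2\beta}4,\quad |\eta(z)|\ge\frac{|z|^2}4\ge\frac{2N}d,\quad |\eta'(z)|\le2|z|,\quad \re z^*\ge\frac{|z|\beta}2,\quad |z^*|\ge200\sqrt N .
\]
Now (\ref{laplace})--(\ref{reflect}) give $|zQ(z)|\le6/\beta+24/\beta$, which is (\ref{good}).

\medskip
{\it Step 4. Removing the factor $1/\beta$.} Define the polynomials
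\[
U(w)=\sum_kb_k(w/R)^k,\qquad V(w)=\frac1{w^2}\int_0^w(w-\zeta)U(\zeta)\,d\zeta=\sum_k\frac{b_k(w/R)^k}{(k+1)(k+2)} .
\]
By (\ref{horiz}), $|V|\le e^N$ on the closed unit disc. We have $U(w)=zQ(z)$ at $z=R/w$, and $\Theta'$ is symmetric under conjugation. So $|U(w)|\le30/\beta(w)$ when $0<|w|\le1$ and $\beta(w)\ge\beta_0$.

Fix such a $w$, and consider the complementary arc of $\Theta'$ that contains $w/|w|$. Integrate from $0$ along the bisector of this arc up to radius $|w|$, and then along the circle to $w$. On the first piece, $\beta(\zeta)\ge\pi/8$ and $|w-\zeta|\le2|w|$. On the second, $\beta(\zeta)=\beta(w)+|\arg(\zeta/w)|$, so $|w-\zeta|\le|w|\beta(\zeta)$. On both pieces the integrand and the length are at most $C|w|$. Hence, for a constant $C_3\ge1$,
\[
|V(w)|\le C_3\qquad\mbox{if }0<|w|\le1\mbox{ and }\beta(w)\ge\beta_0 .
\]

{\it Step 5. The admissible directions.} The rest of the unit disc consists of disjoint sectors of angle at most $\pi\alpha'$, where $\alpha'=\alpha+2\beta_0/\pi$. On each, $|V|\le C_3$ on the two radii and $|V|\le e^N$ on the arc. A rotation and a power map take the sector to the half-disc $\{|\zeta|<1,\ \re\zeta>0\}$. There the harmonic measure of the semicircle is $\frac4\pi\re\arctan\zeta\le2|\zeta|$. The maximum principle for $\log|V|$ therefore gives
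\[
|V(w)|\le C_3\exp\bigl(2N|w|^{1/\alpha'}\bigr),\qquad |w|\le1 .
\]
Cauchy's estimate on the circle $|w|=(k/N)^{\alpha'}$ yields
\[
|b_k|\le C_3(k+1)(k+2)e^{2k}R^k(N/k)^{k\alpha'} .
\]
Since $(N/k)^{\alpha'-\alpha}\le N^{1/\sqrt N}\le3$ and $R\le C\sqrt N$, the lemma follows. \qed

\subsection{Proof of Theorem \ref{thm:main}}
Take $m=1$, so that $t\asymp L_n^\kappa$. Because of the truncation, the errors are bounded by $2A$ on $\Omega_n^c$. By Lemmas \ref{lem:stoch} and \ref{lem:bias}, the two risks are at most $C\eps_n/t+Ce^{C_1N}/\sqrt n$ and $C\eps_n/t^2+Ce^{C_1N}/\sqrt n$. With (\ref{noise}), this gives the upper bounds.

For the lower bounds, we take instead $N=\lceil2500L_n\rceil$. For $\xi=(\mu,v)$, let $\phi_\xi$ be the $N(\mu,1+v)$ density.

\begin{lemma}\label{lem:two}
Let $\xi_0=0$ and $\xi_1\in\eps_nD_N$. For $i=0,1$, let $0\le\eps^{(i)}\le\eps_n$ and let $B_i\subset D_N$ be nonempty, compact and convex. Suppose that, for every heat polynomial $g$ of degree at most $N$, the two intervals
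\[
I_i(g)=(1-\eps^{(i)})g(\xi_i)+\eps^{(i)}g(B_i)
\]
intersect. Then there are probability measures $H_i$ on $B_i$ such that the $n$-sample laws of
\[
f_i=(1-\eps^{(i)})\phi_{\xi_i}+\eps^{(i)}\int\phi_\xi\,dH_i(\xi),\qquad i=0,1,
\]
are within $1/2$ in total variation.
\end{lemma}

{\it Proof.} As $H_i$ varies, the vectors $\bigl((1-\eps^{(i)})h_k(\xi_i)+\eps^{(i)}\int h_k\,dH_i\bigr)_{k\le N}$ fill a compact convex set. If the two sets were disjoint, a separating hyperplane would give a $g$ with disjoint intervals. So we can choose $H_0$ and $H_1$ for which the vectors agree.

The $k$th monic Hermite polynomial has mean $h_k(\xi)$ under $\phi_\xi$. Let $\gamma_k$ be the difference of its means under $f_1$ and $f_0$, so that $\gamma_k=0$ for $k\le N$. For $k\ge1$, $h_k$ has nonnegative coefficients and no constant term. Hence $|\gamma_k|\le3\eps_n\bar h_k$, where $\bar h_k=h_k(\sqrt N/25,1/25)$. For $k>N$, evaluating the generating function at $z=4\sqrt k$ gives
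\[
\bar h_k\le k!\,(4\sqrt k)^{-k}e^{k/2},\qquad\mbox{so}\qquad \bar h_k^2/k!\le(e/16)^k\le4^{-k}.
\]
Since $f_0\ge\phi/2$ and $f_i/\phi\in L^2(\phi)$, Parseval's identity gives
\[
\int\frac{(f_1-f_0)^2}{f_0}\le2\sum_{k>N}\frac{\gamma_k^2}{k!}\le6\eps_n^24^{-N}\le\frac1{2n}.
\]
This also bounds the Kullback--Leibler divergence, and Pinsker's inequality completes the proof. \qed

\medskip
By Le Cam's two-point bound, the minimax risk for any parameter is then at least a constant times the difference of its values under $f_0$ and $f_1$.

We take $\eps^{(0)}=\eps^{(1)}=\eps_n$ and $B_0=B$. A heat polynomial that is constant on $B$ is constant everywhere, because $B$ contains a horizontal segment; its two intervals then coincide. For any other $g$, an affine change of $g$ lets us assume $g(B)=[-1,1]$. Put $T=C_2N^\kappa$, where we may assume $C_2\ge1$. Lemma \ref{lem:markov} gives
\begin{equation}\label{incr}
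|g(\mu,v)-g(0,0)|\le\sum_{k\ge1}T^kh_k(|\mu|,|v|)/k!=e^{T|\mu|+T^2|v|/2}-1 .
\end{equation}

{\it The mean.} Take $B_1=B$ and $\xi_1=-c\eps_nT^{-1}(1,0)$ with $c$ small. Since $-\xi_1\in K$, we have $B-\xi_1\subset K$, so both mixtures belong to $\Lambda_n(K)$. Both intervals have half-length $\eps_n$, and by (\ref{incr}) their centers differ by at most $\eps_n$. Thus $\Risk(u_0)\ge c\eps_n/T$.

{\it The variance, types I--III.} The same argument applies to $\xi_1=-c\eps_nT^{-2}(b,\nu)$, where $(b,\nu)\in K$ and $\nu=\pm1$. It gives $\Risk(\sigma_0^2)\ge c\eps_n/T^2$.

{\it The variance, type IV.} Here $B$ is a horizontal segment. Take $\xi_1=(0,c\eps_nN^{-3})$ and $B_1=B+\xi_1$. By A.~A.~Markov's inequality, $|\partial_\mu^kg|\le(100N^{3/2})^k$ on $B$. Expanding as in (\ref{incr}) at each $\xi\in B$ gives $|g(\xi+\xi_1)-g(\xi)|\le\eps_n$. Each endpoint of $I_1(g)$ is therefore within $\eps_n$ of the corresponding endpoint of $I_0(g)$. So $I_1(g)$ contains the center of $I_0(g)$, and $\Risk(\sigma_0^2)\ge c\eps_nN^{-3}$.

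Finally, comparing $N(0,1)$ with $N(c/\sqrt n,\,1+c/\sqrt n)$ shows that both risks are at least $c/\sqrt n$. \qed

\subsection{Proof of Theorem \ref{thm:eps1}}
Keep $N=\lceil2500L_n\rceil$ and $T=C_2N^\kappa$. Take $\xi_1=0$ and $B_0=B_1=B+(\delta_n,0)$. This set lies in $D_N$ because $\delta_n\le\sqrt N/50$. As before, we may assume $g(B_0)=[-1,1]$. Lemma \ref{lem:markov}, applied to $g(\cdot+\delta_n,\cdot)$, gives
\[
|g(0,0)|\le\sum_{k\ge0}\frac{(T\delta_n)^k}{(k!)^{1+\alpha}}\le\Bigl(\sum_{k\ge0}\frac{(T\delta_n)^{k/(1+\alpha)}}{k!}\Bigr)^{1+\alpha}\le e^{C\Delta_n}=:G .
\]
Let $\eps^{(0)}=\eps_n$ and $\eps^{(1)}=\eps_n\{1-1/(2G)\}$. The centers of $I_0(g)$ and $I_1(g)$ differ by at most $\eps_n/2$, so the intervals intersect. Lemma \ref{lem:two} gives two members of $\Lambda_n(K,\delta_n)$ with null $N(0,1)$ whose proportions differ by $\eps_n/(2G)$. Le Cam's bound finishes the proof. \qed

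\subsection{Proof of Theorem \ref{thm:eps2}}
Now $N=\lceil L_n/(4C_1)\rceil$. On $\Omega_n$ we have $|\hat\eps-\eps|\le\|\hat P-P_0\|_t$, since $x\mapsto\max(0,1-e^x)$ is $1$-Lipschitz. By Lemmas \ref{lem:stoch} and \ref{lem:bias}, (\ref{noise}) and $n\eps_n^2\ge1$,
\[
\{E(\hat\eps/\eps-1)^2\}^{1/2}\le C\bigl(e^{-c\delta_nt}+e^{-m/4}+e^{-L_n/4}\bigr).
\]
This suffices if $\Delta_n\le1$. Otherwise $c\Delta_n\le m\le2\Delta_n$, because $\Delta_n\le L_n\asymp N$. Then $\delta_nt\ge c\delta_nL_n^\kappa\Delta_n^{-\alpha}=c\Delta_n$, and each of the three terms is at most $e^{-c\Delta_n}$. \qed

\subsection{Proof of Corollary \ref{cor:unbounded}}
Only the upper bounds need proof. Choose $\tau>0$ with $e^{2\tau A^2}\eps_0/(1-\eps_0)<1$. Let $Y_j=X_j-A$, and replace $\varphi_n(z)$ by $n^{-1}\sum_je^{zY_j-\tau Y_j^2/2}$. Multiplication by $e^{-\tau x^2/2}$ turns the $N(y,\sigma^2)$ density into
\[
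W(y,\sigma)=(1+\tau\sigma^2)^{-1/2}\exp\Bigl(-\frac{\tau y^2}{2(1+\tau\sigma^2)}\Bigr)
\]
times the normal density with mean and variance $(y,\sigma^2)/(1+\tau\sigma^2)$.

The null has $y_0=u_0-A\in[-2A,0]$. For $y\ge y_0$ and $\sigma\ge\sigma_0$,
\[
\frac y{1+\tau\sigma^2}\ge\frac{y_0}{1+\tau\sigma_0^2},\qquad
\frac{\sigma_0^2}{1+\tau\sigma_0^2}\le\frac{\sigma^2}{1+\tau\sigma^2}\le\frac1\tau,\qquad
\frac{W(y,\sigma)}{W(y_0,\sigma_0)}\le e^{2\tau A^2}.
\]
So the new offsets lie in the quadrant. The new $\varphi$ equals $e^{P_0}(1+r)$, where $P_0$ is a real quadratic with bounded coefficients and $|r\circ Z|\le e^{2\tau A^2}\eps/(1-\eps)$ on $S$. The summands are bounded by $e^{|z|^2/(2\tau)}$, so the final bound in (\ref{var}) still holds.

These are the only properties used in Lemma \ref{lem:stoch} and the first part of Lemma \ref{lem:bias}. We can therefore estimate $(y',s')=(y_0,\sigma_0^2)/(1+\tau\sigma_0^2)$ at the stated rates. Truncate the estimates to $[-2A,0]\times[0,A/(1+\tau A)]$. On this rectangle the inverse maps $u_0=A+y'/(1-\tau s')$ and $\sigma_0^2=s'/(1-\tau s')$ are Lipschitz, and the second does not involve $y'$. \qed

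\subsection{Proof of Corollary \ref{cor:p}}
We use the bounds $y\le-(\log\bar\Phi)'(y)\le1+|y|$. If $\theta>0$, plug $(\hat u_0,\hat\sigma_0)$ into $p$. By Theorem \ref{thm:main}, uniformly over the stated range, the standardized argument changes by $O_P((\log n)^{-\kappa}+(\log n)^{1/2-2\kappa})$. Hence $\log(\hat p/p)=O_P((\log n)^{1/2-\kappa})$, which tends to $0$.

If $\theta=0$, consider the two mixtures in the lower bound for the mean. Their nulls are $N(0,1)$ and $N(-d_n,1)$, with $d_n\asymp(\log n)^{-1/2}$. At $x=\sqrt{\log n}$, their $p$-values differ by a factor of at least $e^c$. An estimator with vanishing relative error would distinguish the two mixtures with error probabilities tending to $0$. This contradicts the total variation bound of Lemma \ref{lem:two}. \qed

\end{document}
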